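# Trust-region self-consistent field iterations with a random start: smoothed polynomial convergence to a strict local minimum

Claude

*Autonomous unpublished manuscript*

Globally convergent trust-region methods for self-consistent field calculations approach stationary points. Without a nondegeneracy assumption, the known bounds on their iteration counts grow like a power of $1/\varepsilon$, where $\varepsilon$ is the tolerance. Here a bound linear in $\log(1/\varepsilon)$ is proved in the sense of smoothed analysis. Consider any closed-shell Hartree–Fock problem with $K$ orthonormal basis functions, in units such that all integrals are bounded by one. Let the entries of its core Hamiltonian carry Gaussian noise of size $s\le1$. With probability at least $1-\delta$, a randomized level-shifted iteration approximates a strict local minimizer of the given, noisy problem to any accuracy $\varepsilon$ with $\mathrm{poly}(K,1/s,1/\delta)\,[1+\log(1/\varepsilon)]$ Fock builds and diagonalizations. The initial guess is arbitrary but must be chosen without knowledge of the noise. The two-electron integrals are not perturbed, no gap is assumed, and no Hessian is computed. The method moves the core Hamiltonian along a short random walk that ends at the given one. An energy balance shows that the iterates can rarely be close to a degenerate or unstable solution. The theorem extends to other smooth objectives. For general (spin-orbital) Hartree–Fock theory, the solution found is an Aufbau solution with an inverse polynomial gap.

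## I. INTRODUCTION

Most Hartree–Fock calculations are carried out by self-consistent field (SCF) iterations, stabilized by level shifting,$^1$ DIIS extrapolation,$^2$ optimal damping,$^3$ or trust regions.$^4$ Francisco, Martínez, and Martínez$^5$ introduced a trust-region algorithm whose limit points are stationary for every initial guess. It needs no assumption on the generated sequence and admits any acceleration that does not raise the energy. They later gave a density-based version.$^6$ These results do not say how long the calculation takes, nor whether its outcome is a minimum.

The available answers are of two kinds. Local results give linear convergence near a nondegenerate minimizer, at a rate that depends on the smallest eigenvalue of the Hessian there.$^7$ Levitt$^8$ proved convergence of level-shifted iterates without nondegeneracy, at a possibly sublinear rate. Global results give $O(\varepsilon^{-2})$ iterations for a residual $\varepsilon$.$^9$ With small random displacements they also give approximate second-order optimality at a similar cost.$^{10,11}$

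For general smooth problems, the power of $1/\varepsilon$ cannot be replaced by a logarithm when the objective is a black box.$^{12}$ For explicitly given objectives, computing a stationary point to high accuracy is complete for the class PPAD $\cap$ PLS.$^{13}$ Global minimization of the Hartree–Fock energy with arbitrary integrals is NP-hard.$^{14}$

Smoothed analysis, introduced by Spielman and Teng,$^{15}$ asks whether such difficulties survive a small amount of noise. An adversary chooses the data, which are then slightly perturbed at random. The algorithm receives only the perturbed data and must solve that problem, to an accuracy that may be far below the size of the noise. Its cost should be polynomial, with high probability, in the dimension, the inverse size of the noise, and the number of digits requested.

By Sard's theorem, all stationary points are nondegenerate for almost every core Hamiltonian. This does not give a polynomial bound. There can be exponentially many stationary points, and the constants in quantitative forms of Sard's theorem$^{16}$ are exponential in the dimension. Nor can one restrict attention to the point that the algorithm finds, because that point depends on the noise. Isolation arguments$^{17}$ overcome this dependence for the *global* minimizer, which a local method does not find.

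We remove the obstacle by changing the way the calculation is started. The resulting method has the following characteristics:

(1) Its basic iteration is one Fock build and one level-shifted diagonalization. Energy-decreasing accelerations can be used in most of the starting phase.

(2) If the core Hamiltonian is noisy, then with high probability the starting phase has polynomial length. It ends near a local minimizer whose Hessian has inverse polynomial smallest eigenvalue.

(3) From there on, convergence is linear, with polynomially many iterations per digit.

(4) Only bounds on three derivatives of the objective are used.

To our knowledge, no smoothed polynomial bound of this kind was known for an SCF method. The inequality relating displacement to energy decrease in Lemma 4.2 is the "improve or localize" principle of Jin *et al.*$^{10}$ Randomized continuation is also the basis of the average and smoothed polynomial algorithms for complex polynomial systems.$^{18}$ Those algorithms follow a path that avoids singular solutions, which is not generally possible over the reals. Here the path may meet singularities, and the decrease of the energy limits how often it does. This energy balance, together with a reversal of the walk, is the new ingredient.

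Section II outlines the method. Sections III and IV study the level-shifted iteration. Section V contains the algorithm and the main theorem, and Sec. VI applies it to Hartree–Fock calculations. Conclusions are given in Sec. VII. The appendixes contain the notation and the remaining proofs. Arithmetic and diagonalizations are assumed to be exact throughout.

## II. ALGORITHMIC OVERVIEW

Suppose that an SCF calculation has almost converged, and that a small random matrix with entries $\pm\tau$ is added to the core Hamiltonian. At the current density, the energy changes by a quantity of mean zero. When the iterations are resumed, the energy decreases. Near a well-conditioned minimizer the decrease is of order $\tau^2$. Near a degenerate point or a saddle point it is at least of order $\tau^{3/2}$, with probability bounded away from zero.

Repeat this $T$ times. The changes of mean zero cancel in expectation, the decreases add up, and the energy stays bounded. Hence the expected number of stages that end at a poorly conditioned point is $O(\tau^{-3/2})$. The Hamiltonian moves only by about $\tau\sqrt T$. Since $\tau^{-3/2}\ll\tau^{-2}$, we can choose $T$ so that the walk is short and almost all its stages end at well-conditioned points.

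This says something about a random stage of the walk, whereas we need to solve the given problem. We therefore draw the walk *backwards* from the given Hamiltonian and run the calculation forwards along it. If the given Hamiltonian carries noise much larger than the walk, this experiment is statistically almost indistinguishable from the forward one. The given problem then behaves as a typical stage.

## III. THE LEVEL-SHIFTED ITERATION AS THE SOLUTION OF A TRUST-REGION SUBPROBLEM

We use an orthonormal basis of $K$ functions, with $1\le N<K$ occupied orbitals. The Frobenius and spectral norms are written $\|\cdot\|$ and $\|\cdot\|_2$. The problem is

$$\text{Minimize } E_H(D)=\langle H,D\rangle+W(D)\quad\text{subject to } D\in\mathcal M, \tag{1}$$

where $\mathcal M=\{D\in\mathbb R^{K\times K}: D=D^T=D^2,\ \operatorname{tr}D=N\}$ and $H$ is the core Hamiltonian. The Fock matrix is the gradient $F_H(D)=H+W'(D)$.

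In closed-shell theory, $E_H$ is half the electronic energy, and

$$W(D)=\tfrac12\langle G(D),D\rangle,\qquad G(D)_{\mu\nu}=\sum_{\alpha,\beta}\big[2(\mu\nu|\alpha\beta)-(\mu\beta|\alpha\nu)\big]D_{\alpha\beta}. \tag{2}$$

**Assumption A.** *$W$ is twice continuously differentiable near the convex hull of $\mathcal M$. For all $D,\tilde D$ in that hull,*

$$\|W'(D)\|_2\le\tfrac12,\qquad \|W''(D)\|\le1,\qquad \|W''(D)-W''(\tilde D)\|\le\|D-\tilde D\|.$$

The norm of $W''$ is the operator norm induced by the Frobenius norm. Every function of class $C^3$ satisfies Assumption A after a change of the energy unit. It is in force until Sec. VI B.

We call $H$ *admissible* if $\|H\|_2\le1/2$. In that case $\|F_H(D)\|_2\le1$ on the convex hull of $\mathcal M$.

Let $\Pi_D$ be the orthogonal projection onto the tangent space $T_D$ of $\mathcal M$. The projected gradient is $g_H(D)=\Pi_DF_H(D)$. Its norm is the usual SCF residual $\|[F_H(D),D]\|$.

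The *level-shifted iteration* replaces $D$ by the projector $D^+$ onto the eigenvectors of the $N$ smallest eigenvalues of $F_H(D)-5D$. For admissible $H$, these eigenvalues lie in $[-6,-4]$ and the others lie in $[-1,1]$, so $D^+$ is well defined. The following facts are known in substance.$^{3,4,6,8}$

**Theorem 3.1.** *Let $H$ be admissible, $D\in\mathcal M$, $F=F_H(D)$, $g=g_H(D)$, and $\Delta=D^+-D$. Then $D^+$ minimizes*

$$\langle F,Z\rangle+\tfrac52\|Z-D\|^2\quad\text{over } Z\in\mathcal M. \tag{3}$$

*Consequently, it minimizes $\langle F,Z\rangle$ on the trust region $\{Z\in\mathcal M:\|Z-D\|\le\|\Delta\|\}$. Moreover,*

$$\|\Delta\|\le\tfrac23\|g\|,\qquad E_H(D)-E_H(D^+)\ge2\|\Delta\|^2\ge\tfrac1{25}\|g\|^2. \tag{4}$$

*Proof.* On $\mathcal M$ we have $\|Z-D\|^2=2N-2\langle Z,D\rangle$. So Eq. (3) differs from $\langle F-5D,Z\rangle$ by a constant, and $D^+$ minimizes it.

Comparison with $Z=D$ gives $\langle F,\Delta\rangle\le-\frac52\|\Delta\|^2$. By Eq. (A2), $\langle F,\Delta\rangle\ge-\|g\|\|\Delta\|-\|\Delta\|^2$, and the first inequality follows. The second follows from $E_H(D^+)\le E_H(D)+\langle F,\Delta\rangle+\frac12\|\Delta\|^2$.

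Finally, $[F-5D,D^+]=0$ implies $[F,D]=5[D,\Delta]-[F,\Delta]$. Hence $\|g\|\le7\|\Delta\|$, which gives the last inequality. □

## IV. ITERATING FROM AN ALMOST STATIONARY POINT

For $D\in\mathcal M$ and symmetric $Y$, define

$$Q_D(Y)=2\operatorname{tr}\big[F_H(D)(I-2D)Y^2\big]+\langle Y,W''(D)Y\rangle. \tag{5}$$

The restriction of $Q_D$ to $T_D$ is the Hessian of $E_H$ on $\mathcal M$. Its smallest eigenvalue is the *curvature*

$$c_H(D)=\min\{Q_D(Y):Y\in T_D,\ \|Y\|=1\}.$$

Let $m$ be a positive integer and set

$$\lambda=1/m,\qquad \tau=100\lambda^2,\qquad \eta=\lambda^2/2000. \tag{6}$$

A *random step* is a symmetric matrix $\xi$ whose entries on and above the diagonal are independent and equal to $\pm\tau$ with equal probabilities. Thus $\|\xi\|=K\tau$.

The next two lemmas cover all points with residual at most $\eta$. They are proved in Appendix B.

**Lemma 4.1.** *Let $H$ be admissible and $P\in\mathcal M$, with $\|g_H(P)\|\le\eta$ and $c_H(P)\ge\lambda$. Then $E_H$ has a strict local minimizer $D_*$ on $\mathcal M$ with $c_H(D_*)\ge\lambda/2$ and $E_H(D_*)\le E_H(P)$. The level-shifted iterates that start at $D^0=P$ satisfy*

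$$\|D^k-D_*\|\le e^{-\lambda k/100}\quad\text{for all } k.$$

**Lemma 4.2.** *Let $K\lambda\le1/25$ and $P\in\mathcal M$, with $\|g_H(P)\|\le\eta$ and $c_H(P)<\lambda$. Assume that $H$ and all possible values of $H+\xi$ are admissible, where $\xi$ is a random step. With probability at least $1/12$, the first $m$ level-shifted iterations for $H+\xi$, started at $P$, decrease $E_{H+\xi}$ by at least $2\lambda^3$.*

## V. FULL ALGORITHMIC DESCRIPTION

### A. Noisy data

Let $0<\sigma\le1$. A random symmetric matrix $H$ is *$\sigma$-smooth* if, for every symmetric $S$ and every Borel set $\mathcal B$,

$$|\Pr(H\in\mathcal B)-\Pr(H+S\in\mathcal B)|\le\|S\|/\sigma. \tag{7}$$

For example, start from any fixed symmetric matrix and perturb its entries on and above the diagonal independently. Centered Gaussian perturbations of standard deviation $\sigma$ give a $\sigma$-smooth matrix. Uniform perturbations on $[-a,a]$, with $a\le1$, give an $(a/K)$-smooth matrix. The function $W$ is never perturbed.

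### B. Algorithm

**Algorithm 5.1.** Given an integer $q\ge2$, set $m=q^3$ and $T=q^{10}$, and define $\lambda,\tau,\eta$ by Eq. (6).

*Step 1.* Draw $J$ uniformly from $\{0,\dots,T-1\}$ and draw independent random steps $\xi_1,\dots,\xi_J$. Define

$$H_j=H-(\xi_{j+1}+\dots+\xi_J),\qquad j=0,\dots,J,$$

so that $H_J=H$. If some $H_j$ is not admissible, declare failure. Choose $D_{\rm in}\in\mathcal M$ and set $P_{-1}=D_{\rm in}$.

*Step 2.* For $j=0,\dots,J$, perform the following *stage* with the Hamiltonian $H_j$, starting from $D=P_{j-1}$.

(a) Perform $m$ level-shifted iterations.

(b) While $\|g_{H_j}(D)\|>\eta$, compute $D^+$ and replace $D$ by any $\tilde D\in\mathcal M$ such that
$$E_{H_j}(\tilde D)\le E_{H_j}(D^+). \tag{8}$$

(c) Set $P_j=D$.

*Step 3.* Starting from $D^0=P_J$, perform level-shifted iterations with the Hamiltonian $H$. □

The free choices must not look ahead. They are made by fixed measurable rules that may use $W$ and $q$. Apart from these, $D_{\rm in}$ may depend only on $H_0$. The point $\tilde D$ may depend only on $H_0,\dots,H_j$ and the previous iterates. Thus any guess fixed in advance is allowed, and so is the core guess obtained from $H_0$.

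Condition (8) is the acceleration rule of Ref. 5. It allows DIIS, or the methods of Refs. 4 and 5, to propose $\tilde D$. With the choice $\tilde D=D^+$, each iteration costs one Fock build and one diagonalization. By Eq. (4), every stage is finite.

### C. Convergence

**Theorem 5.1.** *Let $W$ satisfy Assumption A, let $H$ be $\sigma$-smooth, and let $\beta=\Pr(\|H\|_2>1/4)$. With probability at least*

$$1-\beta-\frac{1200\,K}{\sigma q},$$

*taken over $H$ and the random draws of Algorithm 5.1, the algorithm does not fail and all the following statements hold.*

(1) *Step 2 uses at most $2\cdot10^8\,q^{13}$ iterations, and $c_H(P_J)\ge q^{-3}$.*

(2) *Problem (1) has a strict local minimizer $D_*$ with $c_H(D_*)\ge q^{-3}/2$, and the iterates of Step 3 satisfy*
$$\|D^k-D_*\|\le\exp\!\big(-k/(100q^3)\big)\quad\text{for all }k.$$

(3) *$E_H(D_*)\le E_H(D_{\rm in})+\sigma$.*

The proof is given in Appendix C. Taking $q=\lceil1200K/(\sigma\delta)\rceil$, we obtain probability at least $1-\beta-\delta$ of reaching every accuracy $\varepsilon\in(0,1)$ within

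$$O\!\left[\Big(\frac K{\sigma\delta}\Big)^{13}+\Big(\frac K{\sigma\delta}\Big)^{3}\log\frac1\varepsilon\right] \tag{9}$$

iterations, with an absolute constant.

An exceptional set of Hamiltonians is unavoidable. Take $K=2$, $N=1$, $H=0$, and $W(D)=D_{22}^2/4$. For the orbital $(\cos\phi,\sin\phi)$ the energy is $\frac14\sin^4\phi$, so the only local minimizer has zero curvature.

## VI. CONSEQUENCES FOR HARTREE–FOCK CALCULATIONS

### A. A certified version without parameters

The user need not know $\sigma$. For $q=2,4,8,\dots$, run Steps 1 and 2, abandoning the run if it fails or exceeds $2\cdot10^8q^{13}$ iterations. After each completed run, test whether $c_H(P_J)\ge q^{-3}$. Go to Step 3 at the first success.

The test is an ordinary stability analysis. For Eq. (2) it costs $N(K-N)$ Fock builds and one eigenvalue computation. It is the only place where a Hessian is used.

**Corollary 6.1.** *Under Assumption A, whenever this procedure enters Step 3, statement (2) of Theorem 5.1 holds for the current $q$. If $H$ is $\sigma$-smooth, then for every $\delta\in(0,1)$ the iteration bound (9) holds with probability at least $1-\beta-\delta$. If also $\beta=0$, Step 3 is reached almost surely.*

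*Proof.* The first claim is Lemma 4.1. For the second, apply Theorem 5.1 to the first power of two with $q\ge1200K/(\sigma\delta)$. The iteration limits of the earlier runs form a geometric series. The last claim follows by letting $\delta\to0$. □

### B. Closed-shell calculations

**Corollary 6.2.** *Let $W$ be given by Eq. (2). Assume that the two-electron integrals and the entries of a symmetric matrix $\bar H$ are at most one in absolute value. Let $H=\bar H+sR$, where $0<s\le1$ and $R$ is symmetric with independent standard Gaussian entries on and above the diagonal. Given $\delta\in(0,1)$, set*

$$L=8K^3/\sqrt\delta,\qquad q=\lceil1200KL/(s\delta)\rceil,$$

*and apply Algorithm 5.1, without acceleration, to $E_H/L$. With probability at least $1-2\delta$, the iterates converge to a strict local minimizer of $E_H$. For every $\varepsilon\in(0,1)$, they are within $\varepsilon$ of it after $O(q^{13}+q^3\log(1/\varepsilon))$ Fock builds and diagonalizations.*

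*Proof.* The linear map $G$ has $K^4$ coefficients, each bounded by 3, so $\|G\|\le3K^2$. On the convex hull of $\mathcal M$ we have $\|D\|\le\sqrt N$. Thus $W/L$ satisfies Assumption A.

The matrix $H/L$ is $(s/L)$-smooth. Also $\|\bar H\|_2\le K$ and $\mathbb E\|sR\|^2\le K^2$. By Markov's inequality, $\|H\|_2\le2K/\sqrt\delta\le L/4$ with probability at least $1-\delta$. Theorem 5.1 applies with $\beta\le\delta$. □

### C. Aufbau solutions

In general Hartree–Fock theory with real spin orbitals, $N$ is the number of electrons and the factor 2 in Eq. (2) is absent. The proof of Corollary 6.2 is unchanged, with the noise acting on the whole spin-orbital matrix $H$. The argument of Bach, Lieb, Loss, and Solovej$^{19}$ turns curvature into a gap.

**Corollary 6.3.** *In general Hartree–Fock theory with Coulomb integrals, the minimizer $D_*$ of Theorem 5.1 is an Aufbau solution. Its HOMO–LUMO gap is at least $q^{-3}/2$ in the energy unit of Assumption A.*

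*Proof.* The Fock matrix commutes with $D_*$. Take an occupied eigenvector $\varphi_i$ and a virtual eigenvector $\varphi_a$, with eigenvalues $\epsilon_i$ and $\epsilon_a$. For $Y=(\varphi_i\varphi_a^T+\varphi_a\varphi_i^T)/\sqrt2$, Eq. (5) gives

$$Q_{D_*}(Y)=\epsilon_a-\epsilon_i-\tfrac12\iint|\varphi_i(x)\varphi_a(y)-\varphi_a(x)\varphi_i(y)|^2\,v(x,y)\,dx\,dy.$$

Here $v\ge0$ is the scaled Coulomb kernel, and the integrals include the sums over spin. Hence $\epsilon_a-\epsilon_i\ge c_H(D_*)$. □

We make no Aufbau claim for the closed-shell model.

## VII. CONCLUSIONS

A level-shifted SCF calculation can be started so that, for most core Hamiltonians near any given one, it reaches a well-conditioned local minimum at a cost polynomial in the size of the problem and in the number of digits. The guarantee is uniform over all bounded two-electron integrals. No gap, well-posedness, or nondegeneracy condition is assumed. Nondegeneracy of the computed solution is part of the conclusion.

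The result has limits. The minimizer need not be global. The exponents have not been optimized, the stated parameters are too large for practical use, and no numerical experiments are reported. The noise must act on all entries of $H$, so perturbations of the nuclear positions alone are not covered. Finally, the theorem concerns the randomized method. It remains open whether the algorithms of Refs. 4 and 5, started in the usual way, have polynomial smoothed complexity.

## APPENDIX A: NOTATION AND IDENTITIES

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and $[X,Y]=XY-YX$. For $D\in\mathcal M$, use blocks adapted to the occupied and virtual spaces, so that $D=\mathrm{diag}(I,0)$. The tangent space $T_D$ consists of the symmetric matrices with zero diagonal blocks, and $\Pi_DY=[D,[D,Y]]$. For any $X$ and $Y$,

$$\|[D,X]\|\le\|X\|,\qquad \|[Y,X]\|\le2\|Y\|_2\|X\|.$$

Let $\tilde D\in\mathcal M$ and $U=\tilde D-D$. Expanding $\tilde D^2=\tilde D$ gives $DU+UD-U=-U^2$. The left side is block diagonal, with blocks $U_{oo}$ and $-U_{vv}$. Therefore

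$$U-\Pi_DU=(I-2D)U^2,\qquad \|U-\Pi_DU\|\le\|U\|^2. \tag{A1}$$

With $F=F_H(D)$, it follows that

$$\langle F,U\rangle=\langle g_H(D),U\rangle+\operatorname{tr}[F(I-2D)U^2]. \tag{A2}$$

For admissible $H$, the last term is at most $\|U\|^2$ in absolute value. The symmetric bilinear form associated with $Q_D$ then has norm at most 3, so

$$|Q_D(Y)-Q_D(\tilde Y)|\le3\|Y-\tilde Y\|\,(\|Y\|+\|\tilde Y\|). \tag{A3}$$

## APPENDIX B: PROOFS OF THE LOCAL RESULTS

### 1. Proof of Lemma 4.1

We omit the subscript $H$. Let $\mathcal B=\{D\in\mathcal M:\|D-P\|\le\lambda/64\}$.

*Curvature on $\mathcal B$.* Let $D\in\mathcal B$, $U=D-P$, and $r=\|U\|$. Take a unit vector $\tilde Y\in T_D$ and set $Y=\Pi_P\tilde Y$. Since

$$\tilde Y-Y=[U,[D,\tilde Y]]+[P,[U,\tilde Y]],$$

we have $\|\tilde Y-Y\|\le4r$ and $\|Y\|^2\ge1-16r^2$.

The matrices $F(D)(I-2D)$ and $F(P)(I-2P)$ differ by at most $3r$ in spectral norm. Hence $|Q_D(\tilde Y)-Q_P(\tilde Y)|\le7r$. By Eq. (A3), $|Q_P(\tilde Y)-Q_P(Y)|\le24r$. Therefore

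$$Q_D(\tilde Y)\ge\lambda(1-16r^2)-31r\ge\lambda-32r\ge\lambda/2.$$

So $c(D)\ge\lambda/2$ on $\mathcal B$.

*A convexity inequality.* Let $D,\tilde D\in\mathcal B$ and now put $U=\tilde D-D$, so that $\|U\|\le\lambda/32$. Taylor's formula and Eq. (A2) give

$$E(\tilde D)-E(D)\ge\langle g(D),U\rangle+\tfrac12Q_D(U)-\tfrac16\|U\|^3.$$

By Eqs. (A1) and (A3),

$$Q_D(U)\ge Q_D(\Pi_DU)-6\|U\|^3\ge\tfrac\lambda2\big(\|U\|^2-\|U\|^4\big)-6\|U\|^3.$$

Since $\frac14(1-32^{-2})-\frac{19}{6\cdot32}>\frac17$, we obtain

$$E(\tilde D)\ge E(D)+\langle g(D),\tilde D-D\rangle+\tfrac\lambda7\|\tilde D-D\|^2. \tag{B1}$$

*The iterates stay in $\mathcal B$.* Let $D\in\mathcal B$ satisfy $E(D)\le E(P)$. Equation (B1), based at $P$, gives $\|D-P\|\le7\eta/\lambda$. Also

$$\|[F(D),D]-[F(P),P]\|\le3\|D-P\|,$$

so $\|g(D)\|\le22\eta/\lambda$. By Eq. (4), $\|D^+-P\|\le22\eta/\lambda<\lambda/64$ and $E(D^+)\le E(P)$. By induction, all iterates lie in $\mathcal B$.

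*Rate of convergence.* Let $D_*$ minimize $E$ on $\mathcal B$. It lies within $7\eta/\lambda$ of $P$, hence in the relative interior of $\mathcal B$, and so $g(D_*)=0$. Using Eq. (B1) once based at $D_*$ and once based at $D\in\mathcal B$, we find

$$\tfrac\lambda7\|D-D_*\|^2\le E(D)-E(D_*)\le\tfrac7{4\lambda}\|g(D)\|^2.$$

In particular, $D_*$ is a strict local minimizer. By Eq. (4), each iteration multiplies $E(D)-E(D_*)$ by at most $1-\lambda/50$. Therefore

$$\|D^k-D_*\|\le\frac{7\eta}{2\lambda}\,e^{-\lambda k/100}\le e^{-\lambda k/100}.\qquad\square$$

### 2. Proof of Lemma 4.2

Write $F=F_H(P)$, $g=g_H(P)$, and $M=W''(P)$. In blocks adapted to $P$, a vector $Y\in T_P$ is determined by its lower left block $Z$. Let $\Omega$ be the self-adjoint operator on $T_P$ that acts by $Z\mapsto F_{vv}Z-ZF_{oo}$. Then $\|\Omega\|\le2$, and the Hessian $Q_P$ is represented on $T_P$ by the operator $\Omega+\Pi_PM$.

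The operator $B=5I+\Omega$ has its spectrum in $[3,7]$. Let $\theta$ be the minimum of $Q_P(Y)/\langle Y,BY\rangle$ on $T_P\setminus\{0\}$, and fix a minimizer $Y$ with $\|Y\|=1$. Then

$$(\Omega+\Pi_PM)Y=\theta BY,\qquad \theta\le\lambda/3. \tag{B2}$$

The vector $Y$ does not depend on $\xi$.

*The step has a component along $Y$.* The variable $X=\langle Y,\xi\rangle$ is a weighted sum of independent signs. It satisfies $\mathbb EX^2\ge\tau^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $|X|\ge\tau/\sqrt2$ with probability at least $1/12$. On this event,

$$b=\langle Y,g+\xi\rangle\quad\text{satisfies}\quad|b|\ge70\lambda^2. \tag{B3}$$

Fix such a $\xi$. Let $D^0=P,D^1,\dots,D^m$ be the iterates for $H+\xi$, and let $U_k=D^k-P$. Assume, by contradiction, that $\|U_k\|\le\lambda$ for all $k\le m$.

*A scalar recursion.* The matrix $A=[Y,P]$ is skew-symmetric and has norm one. Block multiplication gives

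$$[A,P]=Y,\qquad [F-g,A]=\Omega Y.$$

The point $D^{k+1}$ minimizes Eq. (3). Differentiating along the curve $e^{tA}D^{k+1}e^{-tA}$, we obtain

$$\big\langle F_{H+\xi}(D^k)+5(U_{k+1}-U_k),\ Y+[A,U_{k+1}]\big\rangle=0. \tag{B4}$$

Here $F_{H+\xi}(D^k)=F+\xi+MU_k+R_k$ with $\|R_k\|\le\lambda^2/2$. Moreover, $\|[A,U_{k+1}]\|\le2\lambda$ and

$$\langle F,[A,U_{k+1}]\rangle=\langle\Omega Y,U_{k+1}\rangle+\langle[g,A],U_{k+1}\rangle.$$

So Eq. (B4) becomes

$$b+\langle\Pi_PMY,U_k\rangle+\langle\Omega Y,U_{k+1}\rangle+5\langle Y,U_{k+1}-U_k\rangle=e_k, \tag{B5}$$

where $-e_k$ is the sum of four terms, bounded as follows:

$$|\langle R_k,Y\rangle|\le\lambda^2/2,$$
$$|\langle MY,U_k-\Pi_PU_k\rangle|\le\lambda^2,$$
$$|\langle[g,A],U_{k+1}\rangle|\le2\lambda\eta,$$
$$\big|\big\langle\xi+MU_k+R_k+5(U_{k+1}-U_k),[A,U_{k+1}]\big\rangle\big|\le2\lambda K\tau+23\lambda^2.$$

Since $K\lambda\le1/25$, we have $2\lambda K\tau\le8\lambda^2$. Hence $|e_k|\le33\lambda^2\le|b|/2$.

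Let $a_k=\langle BY,U_k\rangle$. By Eq. (B2), Eq. (B5) reads

$$a_{k+1}=(1-\theta)a_k-b+e_k,\qquad a_0=0.$$

All the numbers $-b+e_k$ have the same sign and have absolute value at least $35\lambda^2$. For $0\le i<m$ we have $(1-\theta)^i\ge(1-\lambda/3)^m\ge2/3$. Consequently,

$$|a_m|\ge\tfrac23\cdot35\lambda^2m>7\lambda.$$

This contradicts $|a_m|\le\|BY\|\,\|U_m\|\le7\lambda$.

*Decrease of the energy.* We have shown that $\|U_k\|>\lambda$ for some $k\le m$. By Eq. (4) and the Cauchy–Schwarz inequality,

$$E_{H+\xi}(P)-E_{H+\xi}(D^m)\ge2\sum_{i<m}\|D^{i+1}-D^i\|^2\ge\frac{2\lambda^2}m=2\lambda^3.\qquad\square$$

## APPENDIX C: PROOF OF THEOREM 5.1

We may assume that $q\ge1200K$, since otherwise the statement is empty. Then $K\lambda\le1/25$ and $K\tau\le1/8$.

Extend the random steps to an independent sequence $\xi_1,\dots,\xi_T$, and put $S_j=\xi_1+\dots+\xi_j$. Since $\tau\sqrt T=100/q$,

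$$\mathbb E\|S_j\|\le K\tau\sqrt j\le100K/q\qquad(j\le T). \tag{C1}$$

### 1. Reversal of the walk

The run of the algorithm is determined by $J$, the steps, and $H_0$, because $H_j=H_0+S_j$ and $H=H_J$. Let $\mathcal A$ be the set of values of these data for which the algorithm does not fail, statement (1) holds, and

$$E_{H_J}(P_J)\le E_{H_J}(D_{\rm in})+\sigma. \tag{C2}$$

By Lemma 4.1, all the conclusions of the theorem hold on $\mathcal A$.

In the actual experiment, $H_0=H-S_J$, where $H$ is independent of $J$ and of the steps. Consider instead the *forward experiment*, in which $H_0$ itself has the law of $H$ and is independent of $J$ and of the steps.

Condition on $J$ and on the steps. By Eq. (7), the conditional probabilities of $\mathcal A$ in the two experiments differ by at most $\|S_J\|/\sigma$. By Eq. (C1), the unconditional probabilities differ by at most

$$100K/(\sigma q). \tag{C3}$$

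From now on we work in the forward experiment. Discarding an event of probability $\beta$, we condition on a value of $H_0$ with $\|H_0\|_2\le1/4$.

### 2. Energy balance

Let $\mathcal F_j$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_j$. Define the stopping time

$$\kappa=\min\big(T,\ \min\{j:\|S_j\|>1/8\}\big).$$

For $j\le\kappa$ we have $\|H_j\|_2\le\frac14+\frac18+K\tau\le\frac12$, so $H_j$ is admissible. For $j<\kappa$, every possible value of $H_j+\xi_{j+1}$ is admissible too.

The rules of the algorithm do not look ahead. We can therefore define its stages for all $j\le\kappa$ without reference to $J$, and $P_j$ is $\mathcal F_j$-measurable.

Since $J<T$, Doob's maximal inequality for the submartingale $\|S_j\|$ and Eq. (C1) give

$$\Pr(J\ge\kappa)\le800K/q. \tag{C4}$$

For $j\le\kappa$, let

$$\gamma_j=E_{H_j}(P_{j-1})-E_{H_j}(P_j)\ge0$$

be the decrease obtained in stage $j$. Set $\gamma_j=0$ for $j>\kappa$.

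The energy is affine in the Hamiltonian. Induction on $n\le\kappa$ therefore gives

$$E_{H_n}(P_n)-E_{H_n}(D_{\rm in})=-\sum_{j=0}^n\gamma_j+V_n,\qquad V_n=\sum_{j=1}^n\langle\xi_j,P_{j-1}-D_{\rm in}\rangle. \tag{C5}$$

The stopped process $V_{n\wedge\kappa}$ is a martingale of mean zero. The left side of Eq. (C5) is at most $2N$ in absolute value. Indeed, the gradient has spectral norm at most one on the segment joining the two projectors, and their difference has trace norm at most $2N$. Taking $n=\kappa$ and expectations, we obtain

$$\mathbb E\sum_{j=0}^T\gamma_j\le2N. \tag{C6}$$

### 3. Curvature at the last stage

For $j<T$, let $\mathcal E_j$ be the event that $j<\kappa$ and $c_{H_j}(P_j)<\lambda$. It belongs to $\mathcal F_j$.

By construction, $\|g_{H_j}(P_j)\|\le\eta$. Stage $j+1$ begins with $m$ level-shifted iterations, and its remaining iterations do not increase the energy. Lemma 4.2 thus gives

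$$\mathbb E[\gamma_{j+1}\mid\mathcal F_j]\ge\lambda^3/6\quad\text{on }\mathcal E_j.$$

By Eq. (C6), $\sum_{j<T}\Pr(\mathcal E_j)\le12N/\lambda^3$. Since $J$ is uniform and independent of the walk,

$$\Pr(\mathcal E_J)\le\frac{12N}{T\lambda^3}=\frac{12N}q. \tag{C7}$$

### 4. Number of iterations and final energy

By Eq. (C6) and Markov's inequality,

$$\Pr\Big(\sum_j\gamma_j>q\Big)\le2N/q. \tag{C8}$$

By Eqs. (4) and (8), every iteration of Step 2(b) decreases the energy by at least $\eta^2/25=10^{-8}q^{-12}$. If $J<\kappa$ and $\sum_j\gamma_j\le q$, there are at most $10^8q^{13}$ such iterations. Step 2(a) adds at most $Tm=q^{13}$.

For symmetric $Y$ we have $\mathbb E\langle\xi,Y\rangle^2\le2\tau^2\|Y\|^2$. Also $\|P_{j-1}-D_{\rm in}\|^2\le2N$. Hence $\mathbb EV_{J\wedge\kappa}^2\le4N\tau^2T$, and

$$\Pr(V_{J\wedge\kappa}>\sigma)\le200\sqrt N/(\sigma q). \tag{C9}$$

If $J<\kappa$ and $V_J\le\sigma$, then Eq. (C5) implies Eq. (C2).

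Thus $\mathcal A$ occurs outside the events in Eqs. (C4), (C7), (C8), and (C9). Add their probabilities to $\beta$ and to Eq. (C3), and use $N\le K$ and $\sigma\le1$. The probability that $\mathcal A$ fails in the actual experiment is at most

$$\beta+(100+800+12+2+200)\frac K{\sigma q}\le\beta+\frac{1200K}{\sigma q}.\qquad\square$$

---

$^1$ V. R. Saunders and I. H. Hillier, Int. J. Quantum Chem. **7**, 699 (1973).

$^2$ P. Pulay, J. Comput. Chem. **3**, 556 (1982).

$^3$ E. Cancès and C. Le Bris, Int. J. Quantum Chem. **79**, 82 (2000); Math. Modell. Numer. Anal. **34**, 749 (2000).

$^4$ L. Thøgersen, J. Olsen, D. Yeager, P. Jørgensen, P. Sałek, and T. Helgaker, J. Chem. Phys. **121**, 16 (2004).

$^5$ J. B. Francisco, J. M. Martínez, and L. Martínez, J. Chem. Phys. **121**, 10863 (2004).

$^6$ J. B. Francisco, J. M. Martínez, and L. Martínez, J. Math. Chem. **40**, 349 (2006).

$^7$ E. Cancès, G. Kemlin, and A. Levitt, SIAM J. Matrix Anal. Appl. **42**, 243 (2021); arXiv:2004.09088.

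$^8$ A. Levitt, ESAIM Math. Model. Numer. Anal. **46**, 1321 (2012).

$^9$ N. Boumal, P.-A. Absil, and C. Cartis, IMA J. Numer. Anal. **39**, 1 (2019).

$^{10}$ C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan, J. ACM **68**, Art. 11 (2021).

$^{11}$ C. Criscitiello and N. Boumal, in *Advances in Neural Information Processing Systems 32* (2019); Y. Sun, N. Flammarion, and M. Fazel, *ibid.*

$^{12}$ Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Math. Program. **184**, 71 (2020).

$^{13}$ J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, J. ACM **70**, Art. 7 (2023).

$^{14}$ N. Schuch and F. Verstraete, Nat. Phys. **5**, 732 (2009); J. D. Whitfield and Z. Zimborás, J. Chem. Phys. **141**, 234103 (2014).

$^{15}$ D. A. Spielman and S.-H. Teng, J. ACM **51**, 385 (2004).

$^{16}$ Y. Yomdin, Math. Ann. **264**, 495 (1983).

$^{17}$ R. Beier and B. Vöcking, SIAM J. Comput. **35**, 855 (2006).

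$^{18}$ C. Beltrán and L. M. Pardo, J. Am. Math. Soc. **22**, 363 (2009); P. Bürgisser and F. Cucker, Ann. Math. **174**, 1785 (2011).

$^{19}$ V. Bach, E. H. Lieb, M. Loss, and J. P. Solovej, Phys. Rev. Lett. **72**, 2981 (1994).
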